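# FronTIE: Estimating the Deterministic Fairness–Accuracy Frontier at the Optimal Distribution-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The FaiREE algorithm of Li, Zou and Zhang turns a score into a deterministic fair classifier. Its benchmark is the least error attainable by any deterministic classifier at a given fairness tolerance, and its accuracy analysis assumes continuous score densities. We determine how well this benchmark can be learned from $n$ samples once continuity is dropped. Given the Bayes score, the minimax rate is exactly $(n\log n)^{-1/3}$, compared with $n^{-1/2}$ for continuous data. We propose FronTIE, a polynomial-time estimator that attains this rate simultaneously for all tolerances and all five fairness notions treated by FaiREE. We prove a matching lower bound for each notion. As a consequence, the existence of an accurate fair classifier can be certified at sample sizes where no method can reliably exhibit one.

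## 1 Introduction

A fairness constraint usually costs some accuracy, and both designers and auditors need to know how much of this cost is unavoidable. The answer is the *fairness–accuracy frontier*: the least error among classifiers whose disparity is at most $\alpha$. Many applications require identical individuals to receive identical decisions [9], so we study the frontier of deterministic classifiers.

Li, Zou and Zhang [1] use this frontier as the benchmark for FaiREE. Their algorithm lists threshold classifiers, estimates the error of each to order $n^{-1/2}$, and selects the best. Although the method is designed to be distribution-free, its error estimate and its optimality theorem both assume continuous score densities. This excludes categorical features and rounded measurements. With such data, all individuals tied at one feature value are accepted or rejected together. The attainable confusion tables then form a set of subset sums, which can have holes.

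In this paper, we remove the continuity assumption and find the exact cost of doing so.

- FronTIE estimates the whole set of attainable tables, and hence every frontier, to within $O((n\log n)^{-1/3})$ plus the error of the score. Every table it reports is nearly attainable even if the score is wrong (Theorems 1 and 2).
- No estimator has a better rate for any of the five notions in [1], even given the Bayes score. At tolerance zero, the lower bound holds even for detecting a constant difference in error (Theorem 3).
- If no tie has mass above $\tau$, the optimal rate for the set of tables is $n^{-1/2}+\min\{\tau,(n\log n)^{-1/3}\}$ (Theorem 4).

**Additional Related Works.** The closest work estimates frontiers at the parametric rate. Sharma et al. [5] do so from soft labels, with constants that depend on the distribution. Liu and Molinari [6] estimate the convex feasible set of randomized rules through its support function. Auerbach et al. [7] test for an improvement by constructing and evaluating a candidate. Guarantees for fair post-processing typically assume no mass on the decision boundary [2] or use randomization [3, 4]. For a known distribution, the deterministic frontier can differ from the randomized one [8], and computing it is related to subset sum [10]. The statistical cost of determinism for calibration is studied in [11, 12]. We know of no earlier minimax rate for the deterministic frontier.

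Our tools come from functional estimation. Gaining a logarithm by Fourier approximation of $|x|$, and proving lower bounds by matching moments, go back to [13]. Fitting a surrogate distribution by linear programming follows [14, 16]. The guarantee in [16] concerns scalar masses, and in our regime it contains a term $n^{-1/3+o(1)}$, so it does not give our rate. Our main new step is to express the nonconvex set of tables as a union of nearly convex pieces, described by far fewer bins than there are ties. The rounding arguments are of Shapley–Folkman and Lyapunov type [19, 20]. Lemma 4 adapts lower bounds for the distance to uniformity [15, 17], using the paired perturbations of [18].

**Paper Organization.** Section 2 fixes notation. Section 3 presents FronTIE. Section 4 applies it to fairness and gives the lower bounds. All proofs are in the Appendix.

## 2 Preliminary

We observe $n$ i.i.d. copies of $(X,A,Y)\sim P$, where $X$ lies in a standard Borel space and $A,Y\in\{0,1\}$. Write $q_{y,a}=\mathbb P(Y=y,A=a)>0$ and $\eta(x,a)=\mathbb P(Y=1\mid X=x,A=a)$. A score $f(x,a)\in[0,1]$ is fixed before the sample is drawn. A *classifier* is any measurable $\phi(x,a)\in\{0,1\}$, and $\mathrm{err}(\phi)=\mathbb P(\phi\ne Y)$.

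**Definition 1** (Disparity). $\mathrm{Diff}(\phi)$ is the absolute difference, between $a=0$ and $a=1$, of

- $\mathbb P(\phi=1\mid A=a)$ for Demographic Parity (DP);
- $\mathbb P(\phi=1\mid Y=1,A=a)$ for Equality of Opportunity (EOO);
- $\mathbb P(\phi=1\mid Y=0,A=a)$ for Predictive Equality (PE);
- $\mathbb P(\phi\neq Y\mid A=a)$ for Equalized Accuracy (EA).

For Equalized Odds (EO), it is the larger of the EOO and PE values.

**Definition 2** (Frontier). Let $\mathrm{opt}(\alpha)=\inf\{\mathrm{err}(\phi):\mathrm{Diff}(\phi)\le\alpha\}$, with $\inf\emptyset=\infty$. An estimate $\hat e$ is *$\gamma$-accurate at $\alpha$* if
$$\mathrm{opt}(\alpha+\gamma)-\gamma\le \hat e\le \mathrm{opt}(\alpha)+\gamma .$$

We allow slack in the tolerance because the frontier can jump. The comparison between $\alpha'$ and $\alpha$ in [1] plays the same role.

Our estimator works in a more general setting. Let $Z$ be what the classifier sees, and let $W\in[d]$ be a category.

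**Definition 3** (Attainable set). For a measurable acceptance region $R$, its *table* is $v(R)=(\mathbb P(Z\in R,W=w))_{w\in[d]}$. The attainable set $\Sigma\subset\mathbb R^d$ is the set of all tables.

Let $\boldsymbol\eta(z)\in\mathbb R^d$ be the law of $W$ given $Z=z$, let $\mathbf f(z)$ be a given approximation to it, and put $\epsilon_0=\mathbb E|\mathbf f(Z)-\boldsymbol\eta(Z)|$. The binary setting above is $Z=(X,A)$, $W=(Y,A)$ and $d=4$, with $\epsilon_0=\sqrt2\,\mathbb E|f-\eta|$. Other choices cover several protected groups and group-blind classifiers.

**Additional Notation.** The norm $|\cdot|$ is Euclidean, and
$$\gamma_n=(n\log n)^{-1/3}.$$
We write $E\subseteq_r F$ if every point of $E$ is within distance $r$ of a point of $F$. Put $v_z=v(\{z\})$ and $p_z=\mathbb P(Z=z)$. For a finite list of vectors, $\mathrm{Sum}(\cdot)$ is its set of subset sums. For a list of reals, $\mathrm{top}_m(\cdot)$ is the sum of its $m$ largest entries. Constants $C$ depend only on $d$ and may change between lines.

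## 3 FronTIE: A Surrogate-Based Estimator

### 3.1 The general pipeline of FronTIE

FronTIE replaces the frequent feature values by surrogate vectors. A given subset need not have nearly the same sum in the surrogate as in the population. Only the two *sets* of sums are made to agree.

Put $\kappa=1/(24(d+1))$, $B=24(d+1)(d+3)+1$ and $s=\lfloor n/(2B+2)\rfloor$. Take two samples $S_0,S_1$ of size $s$ from the data, followed by $B$ batches with independent $\mathrm{Poisson}(s)$ sizes. Fix a $\gamma_n$-net $\mathcal U$ of the unit sphere with at most $(3/\gamma_n)^d$ points.

**Step 1: Binning.** Let $\bar v_z,\bar p_z$ be the empirical versions of $v_z,p_z$ on $S_0$, and let $H=\{z:\bar p_z\ge\gamma_n\}$. Tile $\mathbb R^d$ by a grid of cubes of side $\gamma_n$. Two points of $H$ share a *bin* if their vectors $\bar v_z$ lie in the same cube. For a bin $b$ with $k_b\geq1$ points, set
$$\bar p_b=\max_{z\in b}\bar p_z,\qquad T_b=\sqrt{\frac{\kappa s\log n}{\bar p_b}},\qquad \sigma_b=\sqrt{\frac{k_b\bar p_b}{s}},\qquad \xi_{b,\ell}=n^{2\kappa}\ell\sigma_b .$$
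A *triple* $(b,u,\ell)$ consists of a bin, a direction $u\in\mathcal U$ and an integer $1\le\ell\le T_b$.

**Step 2: Surrogate Construction.** Within a batch, let $N_{z,w}$ count the observations equal to $(z,w)$. For each triple, compute
$$\sum_{z\in b}\ \prod_{w\in[d]}\Big(1+\frac{i\ell u_w}{s}\Big)^{N_{z,w}},\qquad i=\sqrt{-1}. \tag{1}$$
Let $\hat\Phi(b,u,\ell)$ be the median of (1) over the batches, taken separately for the real and imaginary parts.

Put $\rho_z=(\log n)\sqrt{\bar p_z/s}$, and let $Q_z$ be the set of points of $n^{-1}\mathbb Z^d$ within $2\rho_z$ of $\bar v_z$. By linear programming, find distributions $\nu_z$ on $Q_z$ such that, for every triple, the real and imaginary parts of
$$\sum_{z\in b}\mathbb E_{\tilde v\sim\nu_z}e^{i\ell\langle u,\tilde v\rangle}-\hat\Phi(b,u,\ell)$$
lie in $[-2\xi_{b,\ell},2\xi_{b,\ell}]$. Draw $\tilde v_z\sim\nu_z$ independently for $z\in H$.

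**Step 3: Assembly.** For $u\in\mathcal U$, let $R_u=\{z\notin H:\langle u,\mathbf f(z)\rangle>0\}$, and let $\hat v(R_u)$ be its empirical table on $S_1$. In the binary setting these regions are group-wise thresholds on $f$. Output
$$\hat\Sigma=\mathrm{Sum}\big((\tilde v_z)_{z\in H}\big)+\mathrm{conv}\{\hat v(R_u):u\in\mathcal U\}.$$
If the batches exhaust the data or the linear program is infeasible, output $\{0\}$.

For fixed $d$ the linear program has polynomial size. The surrogate sums lie in a bounded part of $n^{-1}\mathbb Z^d$, so dynamic programming lists them in polynomial time.

### 3.2 Theoretical guarantee

Our key observation is that the holes disappear once we fix how many points are accepted in each bin. The rounding error does not grow with the number of bins.

**Lemma 1.** Let finitely many vectors $v=(v_z)_{z\in H}$ in $\mathbb R^d$ be partitioned into bins of diameter at most $\omega$. For integers $m=(m_b)$ with $0\le m_b\le k_b$, define the polytope
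$$K_m(v)=\Big\{\sum_z x_zv_z:\ x\in[0,1]^H,\ \sum_{z\in b}x_z=m_b\text{ for all }b\Big\}.$$
Then $\mathrm{Sum}(v)\subseteq\bigcup_mK_m(v)\subseteq_{2d\omega}\mathrm{Sum}(v)$.

The support function of $K_m(v)$ in direction $u$ is
$$\sum_b\mathrm{top}_{m_b}\big((\langle u,v_z\rangle)_{z\in b}\big). \tag{2}$$
Low frequencies control each summand, simultaneously for all counts.

**Lemma 2.** For $a,\tilde a\in[-3/2,3/2]^k$, $T\ge1$ and $0\le m\le k$,
$$|\mathrm{top}_m(a)-\mathrm{top}_m(\tilde a)|\le2\sum_{1\le\ell\le T}\frac1{\ell^2}\Big|\sum_{j}\big(e^{i\ell a_j}-e^{i\ell\tilde a_j}\big)\Big|+\frac{6k}T .$$

Step 2 matches these frequencies.

**Proposition 1.** With probability at least $1-C/n$, the construction succeeds and:

1. $p_z\le2\gamma_n$ for all $z\notin H$, and $|v_z-\bar v_z|\le\rho_z$ for all $z\in H$.
2. For every triple, $\big|\sum_{z\in b}(e^{i\ell\langle u,v_z\rangle}-e^{i\ell\langle u,\tilde v_z\rangle})\big|\le6\xi_{b,\ell}$.

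Thresholds suffice for the remaining feature values.

**Lemma 3.** Suppose a measurable set $G$ contains no point of mass above $\tau>0$. Let $\mathcal U$ be a finite $\omega$-net of the unit sphere, and put $R_u=\{z\in G:\langle u,\mathbf f(z)\rangle>0\}$. Let $K=\mathrm{conv}\{v(R_u):u\in\mathcal U\}$ and $\Sigma_G=\{v(R):R\subseteq G\}$. Then $K\subseteq_{d\tau}\Sigma_G\subseteq_{\epsilon_0+\omega}K$.

Combining these facts gives the main upper bound.

**Theorem 1.** For every $d$ there is $C_d\geq1$ such that, for every distribution, every score and every $n\geq2$, with probability at least $1-C_d/n$:

1. $\hat\Sigma\subseteq_{C_d\gamma_n}\Sigma$.
2. $\Sigma\subseteq_{C_d\gamma_n+\epsilon_0}\hat\Sigma$.

**Remark.** Part 1 does not depend on the quality of the score. A poor score can make FronTIE overlook good classifiers, but every reported table is still close to that of an actual deterministic classifier.

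## 4 Application to Fairness Notions

### 4.1 Estimating all frontiers at once

We return to the binary setting. Error and disparity are explicit functions of a classifier's table and of $q=(q_{y,a})$. Define $\widehat{\mathrm{err}}(v)$ and $\widehat{\mathrm{Diff}}(v)$ by substituting the empirical frequencies $\hat q$, which we take to be positive. Given an allowance $\epsilon\ge0$ for the error of the score, set
$$\Delta=\frac{6(C_4\gamma_n+\epsilon)}{\min_{y,a}\hat q_{y,a}},\qquad \widehat{\mathrm{opt}}(\alpha)=\inf\{\widehat{\mathrm{err}}(v):v\in\hat\Sigma,\ \widehat{\mathrm{Diff}}(v)\le\alpha+\Delta\}.$$

**Theorem 2.** Outside an event of probability at most $C/n$, the following hold for all five notions and all $\alpha\ge0$, whenever $\min\hat q_{y,a}>0$.

1. For any score, $\mathrm{opt}(\alpha+2\Delta)\le\widehat{\mathrm{opt}}(\alpha)+\Delta$.
2. If $\epsilon_0\le\epsilon$, then also $\widehat{\mathrm{opt}}(\alpha)\le\mathrm{opt}(\alpha)+\Delta$.

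Let $\mathcal P$ be the class of distributions with all $q_{y,a}\ge1/5$. On $\mathcal P$, with $f=\eta$ and $\epsilon=0$, the estimate is therefore $O(\gamma_n)$-accurate at every $\alpha$ with probability $1-O(1/n)$.

### 4.2 A matching lower bound

The obstruction is that a hole in a set of subset sums is hard to detect.

**Lemma 4.** There are constants $c_1,c_2>0$ with the following property. For every sufficiently large even $k$, there are $m^*\in[1/2,1/2+1/k]$ and random probability measures $\mu_{\rm yes},\mu_{\rm no}$ on $[k]\cup(-1,0)$ such that, as $k\to\infty$:

1. With probability $1-o(1)$, some set $R$ has $\mu_{\rm yes}(R)=m^*$.
2. With probability $1-o(1)$, every set $R$ has $|\mu_{\rm no}(R)-m^*|\ge c_1/k$.
3. If $n\le c_2k^3/\log k$, the two laws of $n$ conditionally i.i.d. draws are within $2/k$ in total variation.

**Theorem 3.** There is an absolute constant $c>0$ such that the following hold for each of the five notions and each $\alpha\in[0,1/100]$. Estimators and tests may be randomized and may know $\eta$ and $q$.

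1. For every estimator there is $P\in\mathcal P$ under which it is $c\gamma_n$-accurate at $\alpha$ with probability at most $1/2+o(1)$.
2. Suppose $\alpha=0$, or the notion is EO. There is a number $e_0$, depending on $n$ and $\alpha$, such that every test over $\mathcal P$ of
$$\mathrm{opt}(\alpha)\le e_0\qquad\text{against}\qquad\mathrm{opt}(\alpha+c\gamma_n)\ge e_0+1/40$$
has worst-case error probability at least $1/2-o(1)$.

Thus $\gamma$-accurate estimation over $\mathcal P$, given the Bayes score, takes $\Theta\big(\gamma^{-3}/\log(1/\gamma)\big)$ samples for each notion and each such $\alpha$.

### 4.3 On comparing different settings

The next result interpolates between continuous and arbitrary data.

**Theorem 4.** Let $f=\eta$, and consider the distributions in $\mathcal P$ with $\mathbb P(X=x,A=a)\le\tau$ for all $(x,a)$. For large $n$, uniformly in $\tau\in[0,1]$, the least Hausdorff error to which $\Sigma$ can be estimated with probability $2/3$ over this class is
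$$\Theta\big(n^{-1/2}+\min\{\tau,\gamma_n\}\big).$$

Unlike FaiREE, FronTIE does not return a classifier. A standard hypercube argument, included for comparison, shows that this is unavoidable at the rate $\gamma_n$.

**Proposition 2.** Fix a notion and a procedure that knows $\eta$ and outputs a classifier $\hat\phi$. There is $P\in\mathcal P$ with $\mathrm{opt}(0)<\infty$ under which, with probability at least $1/4$, either $\mathrm{Diff}(\hat\phi)>n^{-1/3}/500$ or $\mathrm{err}(\hat\phi)\ge\mathrm{opt}(0)+1/40$.

On the same distribution, Theorem 2 certifies that some classifier has disparity and excess error $O(\gamma_n)=o(n^{-1/3})$. Table 1 summarizes these results.

**Table 1.** Minimax accuracy from $n$ samples, given the Bayes score.

| Data | Task | Rate |
|---|---|---|
| No ties | Estimate $\Sigma$ | $\Theta(n^{-1/2})$ |
| Ties of mass at most $\tau$ | Estimate $\Sigma$ | $\Theta(n^{-1/2}+\min\{\tau,(n\log n)^{-1/3}\})$ |
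| Arbitrary | Estimate $\Sigma$, or the DP, EOO, PE, EO or EA frontier | $\Theta((n\log n)^{-1/3})$ |
| Arbitrary | Exhibit a classifier on the frontier | $\Omega(n^{-1/3})$ |

## 5 Conclusion and discussion

The benchmark of FaiREE can be estimated without any continuity assumption, and the optimal rate then changes from $n^{-1/2}$ to $(n\log n)^{-1/3}$. Our results concern rates: the constants are large, and we report no experiments. The sharp dependence on $d$ and on the smallest $q_{y,a}$ remains open, as does the extension to more than two decisions.

## A Appendix

For Proposition 1 and Theorems 1 and 2 we may assume that $n$ is large in terms of $d$, since enlarging the constants makes the claims vacuous for smaller $n$.

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* The first inclusion is immediate. For the second, fix a point of $K_m(v)$, and let $x$ be a vertex of the polytope of all its representations. Let $F$ be the set of fractional coordinates of $x$, and suppose $F$ meets $j$ bins.

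At a vertex, the constraint columns indexed by $F$ are linearly independent. They are supported on $j+d$ rows, so $|F|\le j+d$. Each $m_b$ is an integer, so a bin that meets $F$ contains at least two of its elements. Hence $2j\le|F|$, which gives $|F|\le2d$.

Round these coordinates to $x'_z\in\{0,1\}$, preserving the sum in each bin. Choose a representative $z_b$ in each bin. The point moves by
$$\sum_b\sum_{z\in F\cap b}(x'_z-x_z)(v_z-v_{z_b}),$$
which has norm at most $2d\omega$. ∎

*Proof of Lemma 2.* For $|t|\le\pi$,
$$|t|=\frac\pi2-\frac4\pi\sum_{\ell\ge1\text{ odd}}\frac{\cos\ell t}{\ell^2}.$$
Let $D$ be the right side of the lemma. Since $\sum_{\ell>T}\ell^{-2}\le2/T$, the expansion gives
$$\Big|\sum_j|a_j-\lambda|-\sum_j|\tilde a_j-\lambda|\Big|\le D\qquad\text{for all }|\lambda|\le3/2 .$$
Taking $\lambda=-3/2$ shows that $|\sum_ja_j-\sum_j\tilde a_j|\le D$. The claim now follows from $t_+=(t+|t|)/2$ and
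$$\mathrm{top}_m(a)=\min_{|\lambda|\le3/2}\Big\{m\lambda+\sum_j(a_j-\lambda)_+\Big\}.\qquad∎$$

*Proof of Lemma 3.* Identify the feature space with a Borel subset of $\mathbb R$. Cutting at quantiles, with each cut point as its own piece, partitions $G$ into finitely many pieces of mass at most $\tau$. Refine this partition by the sets $R_u$ to obtain pieces $G_j$.

Every point of $K$ can be written as $\sum_jx_jv(G_j)$ with $x_j\in[0,1]$. A vertex among these representations has at most $d$ fractional coordinates. Setting them to zero gives a point of $\Sigma_G$ within distance $d\tau$.

Conversely, let $R\subseteq G$ and $u\in\mathcal U$. Pointwise, $\langle u,\mathbf f\rangle(1_R-1_{R_u})\le0$. Therefore
$$\langle u,v(R)-v(R_u)\rangle=\mathbb E[\langle u,\boldsymbol\eta\rangle(1_R-1_{R_u})]\le\epsilon_0 .$$
Also $|v(R)-v(R_u)|\le1$. Approximating an arbitrary unit vector $u'$ by a net point gives $\langle u',v(R)\rangle\le\max_{x\in K}\langle u',x\rangle+\epsilon_0+\omega$. As $K$ is compact and convex, $v(R)$ lies within $\epsilon_0+\omega$ of $K$. ∎

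### A.2 Proof of Proposition 1

By Chebyshev's inequality, the batches exhaust the data with probability at most $1/(Bs)$. We may therefore analyze the experiment with an unlimited supply of observations.

*The binning sample.* Put $t=\lceil s\gamma_n\rceil\geq\sqrt n$. The probability that some $t$ observations of $S_0$ coincide at a point of mass at most $1/n$ is at most $\binom st n^{-(t-1)}\le n/t!\le1/n$. Outside this event, no such point belongs to $H$.

There are at most $n$ other points. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ they all satisfy
$$\|\bar v_z-v_z\|_1\le C\Big(\sqrt{\frac{p_z\log n}n}+\frac{\log n}n\Big).$$
If $\max\{p_z,\bar p_z\}\ge\gamma_n$, the right side is at most half of this maximum. In that case $p_z$ and $\bar p_z$ are within a factor of two. Part 1 follows, and also $p_z\le2\bar p_z$ on $H$. We condition on such an $S_0$.

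*The medians.* In each batch the counts $N_{z,w}$ are independent $\mathrm{Poisson}(sv_{z,w})$ variables. For $N\sim\mathrm{Poisson}(\lambda)$ and complex $\zeta$, we have $\mathbb E\zeta^N=e^{\lambda(\zeta-1)}$. Hence the $z$-th summand of (1) has mean $e^{i\ell\langle u,v_z\rangle}$ and absolute second moment at most $e^{\ell^2p_z/s}$.

Put $x=2\ell^2\bar p_b/s\le2\kappa\log n$. The variance of (1) is at most
$$k_b(e^x-1)\le k_bxe^x\le2n^{2\kappa}\ell^2\sigma_b^2 .$$
So (1) differs from its mean by more than $\xi_{b,\ell}$ with probability at most $2n^{-2\kappa}$. This happens in at least half the batches with probability at most $4^Bn^{-\kappa B}\le Cn^{-d-3}$.

There are at most $n^{d+2}$ triples. Thus, with probability at least $1-C/n$, every $\hat\Phi(b,u,\ell)$ is within $\xi_{b,\ell}$ of $\sum_{z\in b}e^{i\ell\langle u,v_z\rangle}$ in both real and imaginary parts.

*Feasibility.* Let $\nu_z$ be the point mass at a grid point nearest to $v_z$. That point belongs to $Q_z$, because $\sqrt d/n\le\rho_z$. Rounding changes the sum for a triple by at most $k_b\ell\sqrt d/n$. Since $k_b\le1/\gamma_n$ and $\bar p_b\ge\gamma_n$, the ratio of this quantity to $\xi_{b,\ell}$ is at most $\sqrt{d/(n\gamma_n^2)}\le1$. The linear program is therefore feasible. Every feasible solution matches the true sum to within $3\xi_{b,\ell}$ in each part.

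*Sampling.* On $Q_z$, the real and imaginary parts of $e^{i\ell\langle u,\tilde v\rangle}$ each vary by at most $4\ell\rho_z$. Moreover $\sum_{z\in b}\rho_z^2\le\sigma_b^2\log^2n$. By Hoeffding's inequality, each part of the sampled sum differs from its mean by more than $\xi_{b,\ell}$ with probability at most $2\exp(-n^{4\kappa}/(8\log^2n))$. A union bound and $4\sqrt2<6$ give part 2. ∎

### A.3 Proof of Theorem 1

Write $\gamma=\gamma_n$, and work on the event of Proposition 1. Within a bin, the values $\bar p_z\ge\gamma$ differ by at most $d\gamma$. Consequently
$$\sum_bk_b\le1/\gamma,\qquad\sum_bk_b\bar p_b\le d+1 .$$
At most $\gamma^{-d/(d+1)}$ points have $\bar p_z>\gamma^{d/(d+1)}$. The others occupy at most $(\gamma^{-1/(d+1)}+2)^d$ cubes. So there are at most $C\gamma^{-d/(d+1)}$ bins.

Using Cauchy–Schwarz and $n\log n=\gamma^{-3}$, we obtain
$$\sum_b\frac{k_b}{T_b}\le\sqrt{\frac{d+1}{\gamma\kappa s\log n}}\le C\gamma \tag{3}$$
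and
$$\sum_b\sigma_b\le C\sqrt{\frac{\gamma^{-d/(d+1)}}{n}}=C\gamma^{1+\frac1{2d+2}}\sqrt{\log n}\le C\gamma\, n^{-4\kappa}\sqrt{\log n}. \tag{4}$$

For large $n$ we have $2\rho_z\le\gamma\le\bar p_z$ on $H$. Both lists $(v_z)_{z\in H}$ and $(\tilde v_z)_{z\in H}$ therefore have the following properties:

- each vector has norm at most $3/2$;
- the norms sum to at most $2$;
- each bin has diameter at most $(\sqrt d+2)\gamma$.

Fix any count vector $m$ and any $u\in\mathcal U$. By (2), Lemma 2 and Proposition 1, the support functions of $K_m(v)$ and $K_m(\tilde v)$ at $u$ differ by at most
$$C\sum_b\Big(n^{2\kappa}\sigma_b\log n+\frac{k_b}{T_b}\Big)\le C\gamma,$$
where the last step uses (3) and (4). Both support functions are $2$-Lipschitz, so this bound extends to all unit vectors with a larger $C$. Hence the two polytopes are within Hausdorff distance $C\gamma$, simultaneously for all $m$. By Lemma 1, so are $\mathrm{Sum}(v)$ and $\mathrm{Sum}(\tilde v)$.

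Finally, $\Sigma=\mathrm{Sum}(v)+\Sigma_{H^c}$. Apply Lemma 3 with $G=H^c$, $\tau=2\gamma$ and $\omega=\gamma$. Given $S_0$, Hoeffding's inequality shows that $\max_u|\hat v(R_u)-v(R_u)|\le\gamma$, except with probability at most $2dn^de^{-2s\gamma^2/d}\le1/n$. Adding the errors proves both inclusions. ∎

### A.4 Proof of Theorem 2

Put $r=C_4\gamma_n+\epsilon$. With probability at least $1-C/n$, the conclusions of Theorem 1 hold and $\|\hat q-q\|_\infty\le\gamma_n\le r$. Let $v$ be the table of a classifier $\phi$, and suppose $|v'-v|\le r$.

Since $\mathrm{err}(\phi)=\sum_a(q_{1,a}-v_{1,a}+v_{0,a})$, we have $|\widehat{\mathrm{err}}(v')-\mathrm{err}(\phi)|\le6r\le\Delta$.

The rates in Definition 1 are
$$\frac{v_{y,a}}{q_{y,a}},\qquad\frac{v_{0,a}+v_{1,a}}{q_{0,a}+q_{1,a}},\qquad\frac{q_{1,a}-v_{1,a}+v_{0,a}}{q_{0,a}+q_{1,a}}.$$
If $N/D\in[0,1]$ and $D'>0$, then $|N'/D'-N/D|\le(|N'-N|+|D'-D|)/D'$. Each rate therefore changes by at most $3r/\min\hat q_{y,a}$. It follows that $|\widehat{\mathrm{Diff}}(v')-\mathrm{Diff}(\phi)|\le\Delta$.

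For part 1, apply these bounds to each feasible $v'\in\hat\Sigma$ and the classifier supplied by Theorem 1(1). For part 2, apply them to each $\phi$ with $\mathrm{Diff}(\phi)\le\alpha$ and the point supplied by Theorem 1(2). ∎

### A.5 Proof of Lemma 4

Put $h=k/2$ and $L=\lceil2\log_2h\rceil$.

*Two laws with matching moments.* Consider the Jackson kernel
$$J(\theta)=\frac{3}{L(2L^2+1)}\Big(\frac{\sin(L\theta/2)}{\sin(\theta/2)}\Big)^4=\sum_{|\ell|\le2L-2}J_\ell e^{i\ell\theta}.$$
It is the normalized square of the Fejér kernel, so $J_\ell\ge0$ and $J_0=1$. Also $J(0)\ge L$, and $J(\theta)\le\frac3{2L^3}\min\{L^4,(\pi/\theta)^4\}$ on $[-\pi,\pi]$.

Let $V=\sin\Theta$, where $\Theta$ has density $J(\theta)(1\pm\cos4L\theta)/(2\pi)$ on $[-\pi,\pi]$. The plus sign defines the "no" law and the minus sign the "yes" law. For $0\le j\le L$, the trigonometric polynomial $J(\theta)\sin^j\theta$ has degree below $4L$. So both expressions are probability densities, and the two laws of $V$ share their first $L$ moments.

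Write $M_{\rm yes},M_{\rm no}$ for the two values of $\mathbb E|V|$. The pointwise bound on $J$ gives $M_{\rm yes}\le C/L$. The Fourier coefficient of $|\sin\theta|$ at frequency $j$ is $-2/(\pi(j^2-1))$ for even $j$ and zero for odd $j$. Therefore
$$M_{\rm yes}-M_{\rm no}=\frac4\pi\sum_{\ell\text{ even}}\frac{J_\ell}{(4L+\ell)^2-1}\ge\frac{4}{36\pi L^2}\cdot\frac{J(0)+J(\pi)}2\ge\frac1{18\pi L}.$$

*The random measures.* Set
$$\beta=\frac1{kM_{\rm yes}}\le\frac{18\pi L}k,\qquad g=\frac{\beta(M_{\rm yes}-M_{\rm no})}8 .$$
Then $2c_1/k\le g\le1/(8k)$ for an absolute constant $c_1>0$. Draw $V_1,\dots,V_h$ independently from either law, and define
$$\mu_V(2j-1)=\frac{1+\beta V_j}k,\qquad\mu_V(2j)=\frac{1-\beta V_j}k . \tag{5}$$
The random measure is $(\mu_V+g\,\mathrm{Unif}(-1,0))/(1+g)$. Put $m^\circ=\frac12+\frac1{2k}-g$ and $m^*=m^\circ/(1+g)$, so that $m^*\in[1/2,1/2+1/k]$.

Let $D=\frac\beta k\sum_j|V_j|$. Its mean is $\frac1{2k}$ in the yes case and $\frac1{2k}-4g$ in the no case. Since $h/L^2\to\infty$, Hoeffding's inequality gives $|D-\mathbb ED|\le g$ with probability $1-o(1)$. We assume this for parts 1 and 2.

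*Part 1.* Choose the lighter point of every pair, and then switch to the heavier point one pair at a time. The $\mu_V$-mass rises from $1/2-D$ to $1/2+D\ge m^\circ$. Each step is at most $2\beta/k$, which is at most $g$ for large $k$. Some choice thus has mass in $[m^\circ-g,m^\circ]$, and a subinterval of $(-1,0)$ supplies the remainder exactly.

*Part 2.* Before normalization, every set has mass within $D+g\le\frac1{2k}-2g$ of a multiple of $1/k$. The point $m^\circ$ is at distance $\frac1{2k}-g$ from the nearest multiple. After normalization the gap is at least $g/(1+g)\ge c_1/k$.

*Part 3.* It suffices to compare $n$ draws from $\mu_V$, since the uniform component can be simulated. Condition on the pair containing each draw. The law of these assignments does not depend on $V$, and given them the pairs are independent.

A pair with $N$ draws yields signs $\varepsilon\in\{\pm1\}^N$, whose density relative to the uniform law is $\mathbb E\prod_{t=1}^N(1+\beta V\varepsilon_t)$. By Parseval's identity and the matching moments, the squared $L^2$ distance between the two densities is at most $4\sum_{j>L}\binom Nj\beta^{2j}$.

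Here $N\sim\mathrm{Binomial}(n,1/h)$, so $\mathbb E\binom Nj\le(n/h)^j/j!$. Summing over the pairs and using Jensen's inequality gives
$$\mathrm{TV}\le h\Big(\sum_{j>L}\frac{(n\beta^2/h)^j}{j!}\Big)^{1/2}.$$
If $c_2$ is small enough, then $n\beta^2/h\le L/(4e)$. Each summand is then at most $4^{-j}$, and $\mathrm{TV}\le h2^{-L}\le2/k$. ∎

### A.6 Proof of Theorem 3

We embed a probability measure $\mu$ in a distribution $P_\mu\in\mathcal P$. Take $q_{1,a}=3/10$ and $q_{0,a}=1/5$. Add two feature values $\oplus$ and $\ominus$. For $t_0,t_1\in[2/5,3/5]$, let the conditional laws of $X$ be as follows.

| | $Y=1$ | $Y=0$ |
|---|---|---|
| $A=1$ | $\frac12\delta_\oplus+\frac12\mu$ | $\frac12\delta_\ominus+\frac12\mu$ |
| $A=0$ | $\frac{1+t_1}2\delta_\oplus+\frac{1-t_1}2\delta_\ominus$ | $\frac{t_0}2\delta_\oplus+(1-\frac{t_0}2)\delta_\ominus$ |

Neither $\eta$ nor $q$ depends on $\mu$. A sample from $P_\mu$ can be simulated from $n$ draws from $\mu$.

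Call a classifier *regular* if it accepts $\oplus$ and rejects $\ominus$ in both groups. If it accepts $\mu$-mass $m$ in group 1, its true and false positive rates there are $(1+m)/2$ and $m/2$. Its error is
$$e_1-m/20,\qquad\text{where } e_1=(6-3t_1+2t_0)/20 .$$
Reversing the decision at $(\oplus,1)$, $(\ominus,1)$, $(\oplus,0)$ or $(\ominus,0)$ adds, respectively,
$$\frac3{20},\qquad\frac2{20},\qquad\frac{3+3t_1-2t_0}{20},\qquad\frac{1+3t_1-2t_0}{20}$$
to the error. Each is at least $1/20$, so every irregular classifier has error at least $e_1$.

Apply Lemma 4 with $k=2\lceil K/\gamma_n\rceil$, where the constant $K$ is large enough that $n\le c_2k^3/\log k$ for large $n$. Put $e_0=e_1-m^*/20$, so that $e_1\ge e_0+1/40$. Choose $t_0,t_1$ as follows.

- For EO, take $t_1=m^*+2\alpha$ and $t_0=m^*-2\alpha$. A regular classifier has $\mathrm{Diff}=\alpha+|m-m^*|/2$.
- Otherwise, take $t_0=t_1=m^*-\Lambda\alpha$, with $\Lambda=10$ for EA and $\Lambda=2$ for DP, EOO and PE. A regular classifier has $\mathrm{Diff}=|\alpha+(m-m^*)/\Lambda|$.

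Choose $c>0$ so that $\gamma=c\gamma_n\le c_1/(50k)$.

If $\mu$ satisfies Lemma 4(1), a regular classifier with $m=m^*$ shows that $\mathrm{opt}(\alpha)\le e_0$.

Suppose instead that $\mu$ satisfies Lemma 4(2). A regular classifier with $\mathrm{Diff}\le\alpha+\gamma$ has $m-m^*\le10\gamma<c_1/k$, and hence $m\le m^*-c_1/k$. Therefore
$$\mathrm{opt}(\alpha+\gamma)\ge e_0+\frac{c_1}{20k}>e_0+2\gamma .$$
If $\alpha=0$ or the notion is EO, the constraint forces $|m-m^*|\le10\gamma$, which is impossible. In those cases $\mathrm{opt}(\alpha+\gamma)\ge e_1\ge e_0+1/40$.

Comparing a $\gamma$-accurate estimate with $e_0+\gamma$ thus distinguishes the yes case from the no case. So does a correct test in part 2. By Lemma 4(3), the two average error probabilities of any such rule sum to at least $1-2/k$. The exceptional measures in Lemma 4(1) and (2) have probability $o(1)$, so both claims follow. ∎

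### A.7 Proof of Theorem 4

Theorem 1 gives error $O(\gamma_n)$. Alternatively, run Step 3 on the whole sample, with $H=\emptyset$ and a net of mesh $n^{-1/2}$. The sets $R_u$ are preimages under $\mathbf f$ of homogeneous halfspaces, so they have VC dimension at most $4$. For a class of bounded VC dimension, the expected maximal deviation of empirical probabilities is $O(n^{-1/2})$. Markov's inequality and Lemma 3, with atom bound $\tau+n^{-1/2}$, give error $O(\tau+n^{-1/2})$ with probability $2/3$. Using the better of the two estimators proves the upper bound.

For the lower bound, let $X,A,Y$ be independent, with $Y$ a fair coin, so that $\eta\equiv1/2$.

First take $X$ uniform on $[0,1]$, and let $\mathbb P(A=1)$ be either $1/2$ or $1/2+1/(10\sqrt n)$. By Pinsker's inequality, the two sample laws are at total variation distance below $1/3$. The values of $\max_{v\in\Sigma}v_{1,1}$ differ by $1/(20\sqrt n)$. This gives $\Omega(n^{-1/2})$.

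Next, for $\tau\ge n^{-1/2}$, let $A$ be a fair coin and let $X\sim\mu$. Take $\mu$ from Lemma 4, with $k$ the least even integer above $\max\{2K/\gamma_n,1/\tau\}$. All atoms of $(X,A)$ have mass at most $1/k\le\tau$. The projection of $\Sigma$ onto the coordinate $v_{1,1}$ is the set of values $\mu(R)/4$. An estimate with Hausdorff error below $c_1/(8k)$ would distinguish the two cases of Lemma 4. This gives $\Omega(\min\{\tau,\gamma_n\})$. ∎

### A.8 Proof of Proposition 2

Use the construction of A.6 with $\alpha=0$ and $\mu=\mu_V$ from (5). Now take $k=2h=2\lceil2n^{1/3}\rceil\le6n^{1/3}$, $\beta=1/(2k)$ and $m^*=\frac12+\frac1{4k}$, with $V$ uniform on $\{\pm1\}^h$. The heavier points of the pairs have total mass $m^*$, so $\mathrm{opt}(0)\le e_0$.

Let $R\subseteq[k]$ be the set that $\hat\phi$ accepts in group 1. Put $x_j=1\{2j-1\in R\}-1\{2j\in R\}$ and $\chi=h^{-1}\sum_jV_jx_j\in[-1,1]$. Then $k\mu_V(R)=|R|+\chi/4$.

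Suppose $\hat\phi$ avoids both alternatives of the proposition. Then it is regular, and $|\mu_V(R)-m^*|\le n^{-1/3}/50\le1/(8k)$. This forces $|R|=h$ and $\chi\ge1/2$.

Two measures $\mu_V$ that differ in one sign have Kullback–Leibler divergence $\frac\beta h\log\frac{1+\beta}{1-\beta}\le3\beta^2/h$. Pinsker's inequality gives
$$\mathbb E[V_jx_j]\le\sqrt{\frac{3n\beta^2}{2h}}=\sqrt{\frac{3n}{4k^3}}\le\frac18 .$$
By Markov's inequality applied to $1+\chi$, we get $\mathbb P(\chi\ge1/2)\le3/4$. The same bound therefore holds for some fixed value of $V$. ∎
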